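# Spurious local minimizers in the penalty approach to optimal control of Allen-Cahn variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many local minimizers the penalty approximation of a scalar Allen-Cahn MPEC can have on a smooth bounded domain in dimension $d\le3$. For every time horizon and all positive weights, we construct a $C^{1,1}$ initial state and bounded targets for which the penalized problem has at least $\exp(c\sigma^{-d/2}|\log\sigma|^{-2})$ local minimizers for every small penalty parameter $\sigma$. They lie at a fixed $L^\infty$-distance from each other. The exponent $d/2$ is optimal: for bounded targets, at most $\exp(C\sigma^{-d/2}|\log\sigma|)$ stationary points can be separated in this way. In our example, every number in a fixed interval is a limit of costs of penalized local minimizers whose accumulation points are not $L^2$-local minimizers of the MPEC. For short time horizons, the MPEC of the example has exactly one local minimizer.

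**Key words.** Allen-Cahn system, parabolic obstacle problems, MPECs, penalization, local minimizers, metric entropy.

**AMS subject classification.** 35K86, 49J20, 49K20, 49M20, 90C33

## 1 Introduction

Farshbaf-Shaker [9] studied the control of a diffuse interface through the Allen-Cahn variational inequality
$$\varepsilon\partial_ty-\varepsilon\Delta y-\frac1\varepsilon y+\frac1\varepsilon\partial I_{[-1,1]}(y)\ni u,\qquad y(0)=y_0,$$
with homogeneous Neumann conditions and the cost
$$J=\frac{\nu_T}2\|y(T)-y_T\|_{L^2}^2+\frac{\nu_d}2\|y-y_d\|_{L^2}^2+\frac{\nu_u}{2\varepsilon}\|u\|_{L^2}^2 .$$
Here $I_{[-1,1]}$ is the indicator function of $[-1,1]$. He replaced it by a smooth penalty with parameter $\sigma$ and proved two convergence results. Along subsequences, global minimizers of the penalized problems converge to global minimizers [9, Theorem 3], and bounded families of stationary points converge to solutions of a weak optimality system [9, Theorem 6].

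A descent method can only be expected to find a local minimizer. It is therefore natural to ask whether the first result extends to local minimizers, or whether the second can be strengthened until few candidates remain. We show that neither is possible in general, and we determine, up to logarithmic factors in the exponent, how many separated candidates the penalization can produce.

**Notations and general assumptions.** We rescale time by $\varepsilon^2$ and space by $\varepsilon$, keeping the letters $T$ and $\Omega$, and set
$$v=-\varepsilon u,\qquad a=\nu_d\varepsilon^3/\nu_u,\qquad b=\nu_T\varepsilon/\nu_u.$$
We write $\Omega_T=(0,T)\times\Omega$, $L=\partial_t-\Delta-1$ and $L^*=-\partial_t-\Delta-1$. All equations on $\Omega$ carry homogeneous Neumann conditions, and $P_t$ is the Neumann heat semigroup. The symbol $\|\cdot\|_p$ denotes the $L^p$-norm on $\Omega$ or $\Omega_T$, and $\chi_A$ is the characteristic function of $A$. Constants $c,C>0$ are independent of $\sigma$. We always assume:

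**(H)** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain with smooth boundary, and $T,a,b>0$. Moreover $y_0\in H^1(\Omega)$, $|y_0|\le1$, $y_d\in L^\infty(\Omega_T)$ and $y_T\in L^\infty(\Omega)$.

### 1.1 Allen-Cahn MPEC and its penalization

For $0<\sigma<1/4$, the derivative of the penalty used in [9] is
$$g_\sigma(y)=\gamma\Big(\frac{y-1}\sigma\Big)-\gamma\Big(\frac{-1-y}\sigma\Big),\qquad \gamma(z)=\int_0^z\min(s_+,1)\,ds.$$
The two state equations, both with $y(0)=y_0$, are
$$Ly+\partial I_{[-1,1]}(y)\ni-v,\tag{1.1}$$
$$Ly+g_\sigma(y)=-v.\tag{1.2}$$
Up to a constant factor, the cost becomes
$$j_\sigma(v)=\frac12\|v\|_2^2+\frac a2\|y-y_d\|_2^2+\frac b2\|y(T)-y_T\|_2^2,$$
where $y$ solves (1.2) for $\sigma>0$ and (1.1) for $\sigma=0$. Problem $(\mathcal{CP})_\sigma$ is to minimize $j_\sigma$ over $L^2(\Omega_T)$, and $(\mathcal{CP})$ is to minimize $j_0$. *Local minimizer* always refers to the $L^2$-norm.

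For every $\Omega,T,a,b$ we construct one set of data, independent of $\sigma$. In it $y_0\in C^{1,1}$, the target $y_d$ is the uncontrolled trajectory, and $y_T$ is constant. We prove the following.

- For these data and small $\sigma$, $(\mathcal{CP})_\sigma$ has at least $\exp(c\sigma^{-d/2}|\log\sigma|^{-2})$ local minimizers at a fixed $L^\infty$-distance from each other (Theorem 1).
- For all data satisfying (H) and small $\sigma$, at most $\exp(C\sigma^{-d/2}|\log\sigma|)$ stationary points lie at a given fixed $L^\infty$-distance from each other (Theorem 2).
- In the example, every value in a fixed interval is the cost of a limit of penalized local minimizers which has no descent direction and is not a local minimizer of $(\mathcal{CP})$ (Theorem 3).
- If $T\le T_0(a,b)$ in the rescaled variables, the only local minimizer of $(\mathcal{CP})$ in the example is $v=0$ (Theorem 4). In this case the whole multiplicity is created by the penalization.

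The mechanism is as follows. A control $v\approx m>1$ lifts the state off the obstacle $y=1$ at the initial time. Switching it off for a short time on a small ball changes $j_0$ by about $m^2/2-m$ per unit of space-time volume, which is negative for $m<2$. The penalty needs a time of order $\sigma$ to build up the reaction of the obstacle, so in $(\mathcal{CP})_\sigma$ both alternatives are stable. Small walls in $y_0$ allow an independent choice in each of many cells of diameter about $\sqrt\sigma$.

The penalty approach goes back to Barbu [2]; for a logarithmic approximation of the Allen-Cahn problem see [8]. Christof [5] derived strong stationarity conditions for unilateral parabolic obstacle problems. For elliptic obstacle problems, Christof and Wachsmuth [7] gave strongly stationary points that are not locally optimal, and Ahmad Ali, Deckelnick and Hinze [1] gave a condition under which a stationary point of a discretized penalized problem is a global minimizer. Christof and Hafemeyer [6] proved that global minimizers of tracking problems with non-affine state maps are not unique for suitable targets. In finite dimensions it is known that regularization can destroy local uniqueness of stationary points [10] and that penalization can add local minimizers [13]. We know of no earlier result on the growth in $\sigma$ of the number of local minimizers, or of an example in which their limit costs fill an interval.

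We use several ideas from elsewhere. Building stable states from weakly coupled bistable regions is familiar from Matano's work on dumbbell domains [12]. Lemma 1 follows Brezis and Nirenberg [4]. Theorem 2 is an entropy estimate in the spirit of Birman and Solomjak [3]. The proof of Theorem 4 uses Barbu's adapted cost functional [2], the observation of [7] that optimal controls can be computed on the contact set, and a classical variation of the time variable.

Section 2 collects facts on the state and adjoint equations. Section 3 contains the construction and the two counting results. Section 4 treats the limit problem.

## 2 State equation and adjoint equation

We use the following standard facts; compare [9, Theorem 1, Lemmas 2 and 3, Theorem 5].

For $\sigma\ge0$ and $v\in L^2(\Omega_T)$ there is a unique state in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$. Its norm is bounded in terms of $\|v\|_2$ and $\|y_0\|_{H^1}$, uniformly in $\sigma$. As an element of $C([0,T];L^2)$, it depends Lipschitz continuously on $v$. If $v_k\rightharpoonup v$, and $\sigma_k$ is constant or tends to zero, then the states converge in $C([0,T];L^2)$ to the state of the corresponding limit equation. In particular, $j_\sigma$ is weakly lower semicontinuous.

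For $\sigma>0$, the gradient of $j_\sigma$ at $v$ is $v-\Phi_\sigma(v)$, where $q=\Phi_\sigma(v)$ solves
$$L^*q+g_\sigma'(y)q=a(y-y_d),\qquad q(T)=b(y(T)-y_T).\tag{2.1}$$
Thus *stationary* means $v=\Phi_\sigma(v)$. The function $g_\sigma'$ is Lipschitz continuous with $0\le g_\sigma'\le1/\sigma$, and $g_\sigma$ is convex and nonnegative on $[-1,\infty)$.

For bounded $t>0$ and $1\le p<\infty$, the heat semigroup satisfies the classical estimates (see e.g. [11])
$$t^{d/2p}\|P_t\|_{L^p\to L^\infty}+t^{1/2}\|\nabla P_t\|_{L^\infty\to L^\infty}+t\|\Delta P_t\|_{L^\infty\to L^\infty}\le C.\tag{2.2}$$
If $V\ge0$ is bounded and $Lz+Vz=f$, then Kato's inequality gives
$$\begin{aligned}&z_\pm(t)\le e^tP_tz_\pm(0)+\int_0^te^{t-s}P_{t-s}f_\pm(s)\,ds,\\ &\max\Big\{\sup_t\|z(t)\|_1,\ \|Vz\|_1\Big\}\le e^T\big(\|z(0)\|_1+\|f\|_1\big).\end{aligned}\tag{2.3}$$
The same holds backward in time for $L^*$. Comparison with constants in (1.2) shows that
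$$\|v\|_\infty\le R\quad\Longrightarrow\quad|y|\le1+(2R+4)\sigma,\quad|g_\sigma(y)|\le2R+4.\tag{2.4}$$

We often write $w=1-y$ and $w_0=1-y_0$. Then (1.2) becomes $Lw=v-1+g_\sigma(y)$. For the solution of (1.1), testing with $(w-\bar w)_+$ gives the comparison principle
$$\bar w\ge0,\quad L\bar w\ge v-1,\quad\bar w(0)\ge w_0\quad\Longrightarrow\quad w\le\bar w.\tag{2.5}$$

**Lemma 1.** *Let $\sigma>0$. If $v\in L^\infty(\Omega_T)$ minimizes $j_\sigma$ on an $L^\infty$-ball centred at $v$, then $v$ is a local minimizer of $(\mathcal{CP})_\sigma$.*

*Proof.* We have $v=\Phi_\sigma(v)$. Let $v+h$ minimize $j_\sigma$ on the closed $L^2$-ball of radius $\rho$ around $v$, and let $\tilde y$ be its state. The multiplier rule gives $\mu\ge0$ with
$$(1+\mu)h=k:=\Phi_\sigma(v+h)-\Phi_\sigma(v).$$
The difference $\phi=\tilde y-y$ satisfies $L\phi+V\phi=-h$ with a bounded $V\ge0$, and
$$L^*k+g_\sigma'(\tilde y)k=a\phi-\big(g_\sigma'(\tilde y)-g_\sigma'(y)\big)v,\qquad k(T)=b\phi(T).$$
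The right-hand side is bounded pointwise by $C_\sigma|\phi|$. By (2.2), (2.3) and $d\le3$,
$$\|k\|_{L^\infty(0,T;L^2)}\le C_\sigma\|h\|_2,\qquad\|k\|_\infty\le C_\sigma\|h\|_{L^\infty(0,T;L^2)}.$$
Since $|h|\le|k|$, it follows that $\|h\|_\infty\le C_\sigma\rho$. For small $\rho$ we conclude that $j_\sigma(v+h)\ge j_\sigma(v)$. □

## 3 Local minimizers of the penalized optimal control problem

### 3.1 Construction of the data

Put $\omega=\sqrt{1+a}$ and $m=1+1/\omega\in(1,2)$, and define
$$w^0(t)=\omega^{-2}(1-e^{-\omega t}),\qquad v^0(t)=1-w^0(t)+\omega^{-1}e^{-\omega t}.$$
Then $v^0$ is positive and decreasing, $v^0(0)=m$, and
$$Lw^0=v^0-1,\qquad L^*v^0=-aw^0.\tag{3.1}$$
Since $w^0(t)\ge ct$ on $[0,T]$ and $m^2/2<m$, we can fix $0<\delta\le\min(1/4,2-m)$ such that
$$\delta(e^t-1)\le w^0(t)\ \text{ on }[0,T],\qquad\tfrac12(m+\delta)^2-(m-2\delta)(1-2\delta)+2\delta e^T\le-2\delta.\tag{3.2}$$

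**The wall.** Choose $M\ge3$ and $\zeta\in C_c^\infty(B_M)$ with $0\le\zeta\le1$, $\zeta=1$ on $B_2$ and $|\Delta\zeta|\le\delta/16$. Choose $0\le W\in C_c^\infty(B_{M+1}\setminus\overline B_1)$ positive on $\overline B_M\setminus B_2$. Let $\mathcal W$ solve the heat equation in $B_{M+1}$ with initial value $W$ and zero Dirichlet data. It is continuous, and positive in $B_{M+1}$ for $t>0$. After multiplying $W$ by a large constant we therefore have
$$\mathcal W\ge2\quad\text{on }\big([0,1]\times(\overline B_M\setminus B_2)\big)\cup\big(\{1\}\times\overline B_M\big).\tag{3.3}$$

**The cells.** Fix a cube with closure in $\Omega$. Let $n_0$ be a large integer and $t_0=4^{-n_0}$. In Sections 3.1 and 3.2 constants do not depend on $n_0$, and we increase $n_0$ finitely many times.

Cut disjoint parallel slabs $D_n$ of width $n^{-2}$, $n\ge n_0$, from the cube. Take $\xi_n\in C_c^\infty(D_n)$ with $0\le\xi_n\le1$ and $|\Delta\xi_n|\le Cn^4$, equal to $1$ on the concentric box of half the size. In this box place
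$$N_n\ge c\,2^{nd}n^{-2}\tag{3.4}$$
disjoint balls $B_{(M+1)r_i}(x_i)$ with $r_i=2^{-n}$. They are indexed by $i\in\mathcal I_n$, and the sets $\mathcal I_n$ are disjoint. Define
$$Q_i=(0,r_i^2)\times B_{Mr_i}(x_i),\qquad Q_i'=(0,r_i^2)\times B_{2r_i}(x_i).$$

**The data.** Let $W_i=r_i^2W((\cdot-x_i)/r_i)$ and $w_0=\sum_iW_i$. Set
$$y_0=1-w_0,\qquad y_d=1-w_d,\qquad y_T=1-w^0(T)-v^0(T)/b,\tag{3.5}$$
where $y_d$ is the solution of (1.1) with $v=0$. The supports of the $W_i$ are disjoint, so
$$\|w_0\|_{W^{2,\infty}}\le C,\qquad|\{w_0>0\}|\le C/n_0,\qquad0\le w_d\le\|w_0\|_\infty\le Ct_0.\tag{3.6}$$
The bound on $w_d$ follows from (2.5). If $b\ge1$, then also $|y_T|\le1$.

For a finite set $S$ of indices let $Q_S=\bigcup_{i\in S}Q_i$ and $Q_S'=\bigcup_{i\in S}Q_i'$, and define
$$\mathcal U_S=\{v:\ v^0\chi_{\Omega_T\setminus Q_S}-\delta\le v\le v^0+\delta\},\qquad F_\sigma(S)=\min_{\mathcal U_S}j_\sigma.$$
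Thus the control may be switched off only in the cells belonging to $S$. The sets $\mathcal U_S$ increase with $S$ and are weakly compact in $L^2$. Their elements satisfy $|v|\le2$.

### 3.2 Existence of local minimizers

Let $Kf$ denote the solution of $Lz=f$, $z(0)=0$. The estimates below are uniform in $S$ and in $\sigma\in(0,1/4)$.

**Lemma 2.** *Let $n_0$ be large and $v\in\mathcal U_S$, and let $y=1-w$ solve (1.2). Then*
$$-8\sigma\le w\le2,\qquad w\ge0\text{ outside }Q_S',\qquad\|w-w^0-K(v-v^0)\|_\infty\le Ct_0.\tag{3.7}$$
*With $E=e^T(b+aT)(\|w-w^0\|_\infty+\|w_d\|_\infty)$ we have*
$$v^0\chi_{\Omega_T\setminus Q_S}-\frac\delta4-E\le\Phi_\sigma(v)\le v^0+E.\tag{3.8}$$

*Proof.* **Step 1: The state.** We first omit the penalty at $y=-1$ and let $w$ solve $Lw=v-1+\gamma(-w/\sigma)$. Comparison with a constant gives $w\ge-8\sigma$, so $0\le\gamma(-w/\sigma)\le8$.

The function $z=w-w^0+\delta(e^t-1)$ satisfies $Lz\ge-2\chi_{Q_S}$ and $z(0)=w_0$. Hence $e^{-t}z\ge\sum_{i\in S}z_i$, where
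$$\partial_tz_i-\Delta z_i=-2\chi_{Q_i},\qquad z_i(0)=W_i.$$
For $t\le r_i^2$ and $x\in B_{(M+1)r_i}(x_i)$, comparison with the Dirichlet problem gives
$$z_i(t,x)\ge r_i^2\big[\mathcal W\big(t/r_i^2,(x-x_i)/r_i\big)-2\big].$$
By (3.3), $z_i\ge0$ on $Q_i\setminus Q_i'$, on the lateral boundary of $Q_i$ and on its top. Outside $\overline Q_i$ it solves the heat equation. The maximum principle yields $z_i\ge0$ outside $Q_i'$. By (3.2), $w\ge z\ge0$ outside $Q_S'$.

The penalty thus vanishes for $t\ge t_0$. Together with (3.6), this gives the last estimate in (3.7). Since $K(v-v^0)\le\delta(e^t-1)\le w^0$, we obtain $w\le2\omega^{-2}+Ct_0\le2$. So the omitted penalty vanishes, and $1-w$ is the solution of (1.2).

**Step 2: The adjoint state.** The potential $V=g_\sigma'(y)$ vanishes outside $Q_S'$. By (2.1), (3.1) and (3.5), we have $\Phi_\sigma(v)=v^0-\eta-\tilde\eta$, where
$$L^*\eta+V\eta=Vv^0,\qquad\eta(T)=0,$$
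$$L^*\tilde\eta+V\tilde\eta=a(w-w^0-w_d),\qquad\tilde\eta(T)=b(w-w^0)(T).$$
From (2.3) we get $|\tilde\eta|\le E$ and $\eta\ge0$. The function $\hat\eta=e^t\eta$ satisfies
$$(-\partial_t-\Delta+V)\hat\eta\le me^{t_0}V,$$
so $\eta\le\hat\eta\le me^{t_0}$. For large $n_0$ we have $me^{t_0}\le2$, and on $Q_S$
$$v^0-\eta\ge v^0(t_0)-me^{t_0}\ge-\delta/4.$$

It remains to show that $\eta\le\delta/4$ outside $Q_S$. For each $n$ with $S\cap\mathcal I_n\ne\emptyset$ put
$$H_n=\chi_{\{t<4^{-n}\}}\Big[\sum_{i\in S\cap\mathcal I_n}\zeta\Big(\frac{x-x_i}{r_i}\Big)+(1-4^nt)\Big(\frac\delta{16}\xi_n+4^{-n}\|\Delta\xi_n\|_\infty\Big)\Big].$$
The Laplacian of the sum over $i$ is at most $4^n\delta\xi_n/16$. Hence $(-\partial_t-\Delta)H_n\ge0$ for $t<4^{-n}$. At $t=4^{-n}$, the function $H_n$ jumps upward as time decreases.

The finite sum $H=\sum_nH_n$ is therefore a nonnegative supersolution of the backward heat equation, and $H\ge1$ on $Q_S'$. Consequently $(-\partial_t-\Delta+V)(2H)\ge2V$, and $\hat\eta\le2H$. The slabs are disjoint, so outside $Q_S$
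$$H\le\frac\delta{16}+C\sum_{n\ge n_0}n^44^{-n}\le\frac\delta8.$$
This proves (3.8). □

**Lemma 3.** *Let $n_0$ be large and let $v$ minimize $j_\sigma$ on $\mathcal U_S$. Then $v=\Phi_\sigma(v)$ and*
$$v^0\chi_{\Omega_T\setminus Q_S}-\frac\delta2\le v\le v^0+\frac\delta2.\tag{3.9}$$
*In particular, $v$ minimizes $j_\sigma$ on the $L^\infty$-ball of radius $\delta/2$ around $v$, and it is a local minimizer of $(\mathcal{CP})_\sigma$.*

*Proof.* Let $\hat j$ be the quadratic functional obtained from $j_\sigma$ by replacing $w$ by $w^0+K(v-v^0)$ and $w_d$ by $0$. By (3.1) and (3.5) its gradient vanishes at $v^0$, so
$$\hat j(v)\ge\hat j(v^0)+\tfrac12\|v-v^0\|_2^2.$$
By (3.6) and (3.7), $|j_\sigma-\hat j|\le Ct_0$ on $\mathcal U_S$. As $v^0\in\mathcal U_S$, the minimizer satisfies $\|v-v^0\|_2^2\le Ct_0$. Because $v$ is bounded, also $\|v-v^0\|_4\le Ct_0^{1/4}$.

By (2.2), $K$ maps $L^4$ continuously into $L^\infty$. Thus $E\le Ct_0^{1/4}\le\delta/4$, and (3.8) shows that $\Phi_\sigma(v)$ satisfies the bounds in (3.9). In particular $\Phi_\sigma(v)\in\mathcal U_S$. The first-order condition
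$$(v-\Phi_\sigma(v),\tilde v-v)_{L^2}\ge0\qquad\text{for all }\tilde v\in\mathcal U_S,$$
applied with $\tilde v=\Phi_\sigma(v)$, gives $v=\Phi_\sigma(v)$. The last assertion follows from Lemma 1. □

The next lemma shows that switching off the control lowers the cost on every scale that the penalty resolves.

**Lemma 4.** *There is $\theta\in(0,1)$ such that the following holds for large $n_0$. Let $v$ minimize $j_\sigma$ on $\mathcal U_S$. Let $B\subset\Omega$ be a ball of radius $r\le2^{-n_0}$ on which $w_0=0$, and assume that $A=(0,\theta r^2)\times B$ is disjoint from $Q_S$. If $\sigma\le\theta^2r^2$, then*
$$j_\sigma(v\chi_{\Omega_T\setminus A})\le j_\sigma(v)-\delta|A|.$$

*Proof.* For large $n_0$ we have $m-2\delta\le v\le m+\delta$ on $A$. Let $\tilde y=1-\tilde w$ be the state of $\tilde v=v\chi_{\Omega_T\setminus A}$, and put $\phi=\tilde y-y$. Then
$$L\phi+g_\sigma(\tilde y)-g_\sigma(y)=v\chi_A.$$
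By (2.3), $0\le\phi\le Cr^2$, and both $\sup_t\|\phi(t)\|_1$ and $\|g_\sigma(\tilde y)-g_\sigma(y)\|_1$ are at most $2e^T|A|$. Since $\tilde y\ge y\ge-1$, convexity gives
$$0\le\mathcal R:=g_\sigma(\tilde y)-g_\sigma(y)-g_\sigma'(y)\phi\le g_\sigma(\tilde y)-g_\sigma(y).$$
We test the equation for $\phi$ with the adjoint state, which equals $v$, and obtain
$$j_\sigma(\tilde v)-j_\sigma(v)=\frac12\int_Av^2-\int_{\Omega_T}v\mathcal R+\frac a2\|\phi\|_2^2+\frac b2\|\phi(T)\|_2^2.$$
On $A$ we have $|y|\le1$, so $\mathcal R=g_\sigma(\tilde y)$ there. Elsewhere $v\ge-\delta$. Hence
$$j_\sigma(\tilde v)-j_\sigma(v)\le\Big[\tfrac12(m+\delta)^2+2\delta e^T+Cr^2\Big]|A|-(m-2\delta)\int_Ag_\sigma(\tilde y).\tag{3.10}$$

By (2.4), $\tilde w\ge-8\sigma$ and $L\tilde w\le9$. Also $P_tw_0\le w_0+t\|\Delta w_0\|_\infty$. Therefore $-8\sigma\le\tilde w\le Ct$ on $A$.

Choose $\varphi\in C_c^\infty(B)$ with $0\le\varphi\le1$, $\int\varphi\ge(1-\delta)|B|$ and $|\Delta\varphi|\le Cr^{-2}$. On $A$ the state equation reads $g_\sigma(\tilde y)=1+L\tilde w$, and $\tilde w(0)=0$ on $B$. Testing with $\varphi$ gives
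$$\int_Ag_\sigma(\tilde y)\ge(1-\delta)|A|-8\sigma|B|-Cr^{-2}(\sigma+\theta r^2)|A|\ge(1-\delta-C\theta)|A|.$$
Fix $\theta$ with $C\theta\le\delta$, and take $n_0$ so large that $Cr^2\le\delta$ in (3.10). The claim now follows from (3.2). □

### 3.3 Number and costs of the local minimizers

We can now prove the lower bound. By a *constructed local minimizer* we mean a minimizer of $j_\sigma$ on one of the sets $\mathcal U_S$.

**Theorem 1.** *Let $\Omega,T,a,b$ be as in (H), and let the data be given by (3.5) with $n_0$ fixed and sufficiently large. There are $c,C,\sigma_0>0$ and a compact interval $\Lambda$ of positive length such that for all $0<\sigma\le\sigma_0$:*

*(i) $(\mathcal{CP})_\sigma$ has at least $\exp(c\sigma^{-d/2}|\log\sigma|^{-2})$ local minimizers whose mutual $L^\infty$-distances exceed $\delta/2$.*

*(ii) For every $\ell\in\Lambda$ there is a constructed local minimizer $v$ with $|j_\sigma(v)-\ell|\le C\sigma^{1+d/2}$.*

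*Proof.* **Step 1: The gain from one cell.** There are $c_1,C_1>0$, independent of $n_0$, such that for $i\notin S$ and $\sigma\le\theta^2r_i^2$,
$$c_1r_i^{d+2}\le F_\sigma(S)-F_\sigma(S\cup\{i\})\le C_1r_i^{d+2}.\tag{3.11}$$
The lower bound is Lemma 4 with $B=B_{r_i}(x_i)$, because the modified control lies in $\mathcal U_{S\cup\{i\}}$.

For the upper bound, take a minimizer on $\mathcal U_{S\cup\{i\}}$ and replace it by $v^0$ on $Q_i$. The result lies in $\mathcal U_S$. By Lemma 2, the gradient of $j_\sigma$ is uniformly bounded in $L^\infty$ on the convex set $\mathcal U_{S\cup\{i\}}$. So the cost changes by at most $C|Q_i|$.

By (3.4) we may now fix $n_0$ so large that
$$C_1\le c_12^{-(d+2)}N_k\qquad\text{for all }k\ge n_0.\tag{3.12}$$
Let $\sigma_0=\theta^24^{-n_0}$, and let $n$ be the largest integer with $\sigma\le\theta^24^{-n}$. Then $2^{-n}$ is comparable to $\sigma^{1/2}$.

**Step 2: Proof of (i).** For each $S\subset\mathcal I_n$ choose a minimizer $v_S$ on $\mathcal U_S$. It is a local minimizer by Lemma 3. Let $i\in S\setminus S'$. By (3.11), $v_S\notin\mathcal U_{S\setminus\{i\}}$, so $v_S<v^0-\delta$ on a subset of $Q_i$ of positive measure. By (3.9), $v_{S'}\ge v^0-\delta/2$ on $Q_i$. The $2^{N_n}$ controls $v_S$ are therefore separated as claimed, and (3.4) gives their number.

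**Step 3: Proof of (ii).** By (3.7) the penalty vanishes on $\mathcal U_\emptyset$. Hence $F_*=F_\sigma(\emptyset)$ does not depend on $\sigma$. Put
$$\Lambda=\big[F_*-c_1N_{n_0}2^{-n_0(d+2)},\ F_*\big].$$
Given $\ell\in\Lambda$, start with $S=\emptyset$ and treat $k=n_0,\dots,n$ in turn. Suppose that at the beginning of stage $k$
$$0\le F_\sigma(S)-\ell\le c_1N_k2^{-k(d+2)},$$
which holds for $k=n_0$. Add the indices of $\mathcal I_k$ to $S$ one at a time, as long as the difference stays nonnegative. If all of them are added, the difference is zero by (3.11). Otherwise it is less than $C_12^{-k(d+2)}$. In both cases (3.12) gives the hypothesis for stage $k+1$. After stage $n$ the difference is at most $C_12^{-n(d+2)}\le C\sigma^{1+d/2}$. □

**Remark 1.** If the data may depend on $\sigma$, the logarithm disappears. Use only the radius $2^{-n}$ from Step 1, place these cells in the fixed slab $D_{n_0}$, and use $\xi_{n_0}$ in place of $\xi_n$. The proofs are unchanged, and there are now at least $c\sigma^{-d/2}$ cells. We obtain $\exp(c\sigma^{-d/2})$ separated local minimizers, for initial states $y_0\in C^\infty$ that are bounded in $C^2$ uniformly in $\sigma$.

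### 3.4 An upper bound

The penalty resolves about $\sigma^{-1-d/2}$ parabolic cells in $\Omega_T$. The $L^1$-bound on the adjoint multiplier nevertheless restricts the exponent to $d/2$.

**Theorem 2.** *Assume (H). There is $\sigma_1>0$ with the following properties.*

*(i) The stationary points of all problems $(\mathcal{CP})_\sigma$, $0<\sigma\le\sigma_1$, form a set that is bounded in $L^\infty$ and relatively compact in $L^2$.*

*(ii) Let $0<\beta\le1$ and $0<\sigma\le\sigma_1$. A set of stationary points of $(\mathcal{CP})_\sigma$ whose mutual $L^\infty$-distances exceed $\beta$ has at most $\exp(C_\beta\sigma^{-d/2}|\log\sigma|)$ elements.*

*The constants depend on the data $y_0,y_d,y_T$ only through a bound for $\|y_d\|_\infty+\|y_T\|_\infty$.*

*Proof.* **Step 1: A priori estimates.** Let $v=\Phi_\sigma(v)$. Using (2.2) and (2.3), we obtain successively $v\in L^\infty(0,T;L^2)$, $y\in L^\infty$ and $v\in L^\infty$. Then (2.1), (2.3) and (2.4) give $\|v\|_\infty\le C(1+\sigma\|v\|_\infty)$. Hence $\|v\|_\infty\le C$ for $\sigma\le\sigma_1$. By (2.3), the function
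$$\lambda=(-\partial_t-\Delta)v=v+a(y-y_d)-g_\sigma'(y)v$$
satisfies $\|\lambda\|_1\le C$ and $\|\lambda\|_\infty\le C/\sigma$. We write
$$v(t)=P_{T-t}v(T)+z(t),\qquad z(t)=\int_t^TP_{s-t}\lambda(s)\,ds,$$
so that $\|z\|_\infty\le C$.

By (2.4), $(\partial_t-\Delta)y$ is uniformly bounded. By (2.2), $y(T)$ is then uniformly bounded and uniformly Lipschitz continuous. Since $v(T)=b(y(T)-y_T)$, the functions $P_{T-t}v(T)$ form a relatively compact subset of $L^\infty(\Omega_T)$. It can be covered by $C_\beta$ balls of radius $\beta/8$.

**Step 2: Smoothing.** Extend $z$ and $\lambda$ by zero for $t>T$. Fix $0\le\rho\in C_c^\infty(1/2,1)$ with integral one, and for $0<h\le1$ put
$$z_h(t)=\int\rho(s)P_{hs}z(t+hs)\,ds=\int\frac1h\rho\Big(\frac{s-t}h\Big)P_{s-t}z(s)\,ds.$$
We have $z(t)-P_sz(t+s)=\int_0^sP_\tau\lambda(t+\tau)\,d\tau$. This identity and (2.2) give
$$\|z-z_h\|_1\le Ch,\qquad\|z-z_h\|_\infty\le Ch/\sigma,$$
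$$\|z_h\|_\infty+h^{1/2}\|\nabla z_h\|_\infty+h\|\partial_tz_h\|_\infty\le C.$$
The first and last estimates imply relative compactness in $L^1$. Together with the $L^\infty$-bound, this proves (i).

Choose $h_0=2^{-n}$ comparable to $\beta\sigma$ such that $\|z-z_{h_0}\|_\infty\le\beta/8$, and let $h_k=2^kh_0$. Then $z_{h_0}=\sum_{k=0}^nf_k$, where $f_k=z_{h_k}-z_{h_{k+1}}$ for $k<n$ and $f_n=z_1$. These functions satisfy
$$\|f_k\|_1\le Ch_k,\qquad|\nabla f_k|\le Ch_k^{-1/2},\qquad|\partial_tf_k|\le Ch_k^{-1}.$$

**Step 3: Counting.** Let $\beta_k=\beta/(16(k+1)^2)$. Partition $\Omega_T$, independently of $v$, into sets of time length at most $c\beta_kh_k$ and spatial diameter at most $c\beta_kh_k^{1/2}$. Choose $c$ so small that $f_k$ oscillates by at most $\beta_k$ on each set. As $\Omega$ is smooth, we can arrange that each set has measure at least $c'\beta_k^{d+1}h_k^{1+d/2}$. Their number $p_k$ then satisfies $\log(2p_k+1)\le C_\beta|\log\sigma|$.

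On each set, divide the mean of $f_k$ by $\beta_k$ and round toward zero. This gives a vector in $\mathbb Z^{p_k}$ which determines $f_k$ up to a uniform error $2\beta_k$. Its $\ell^1$-norm is at most
$$l_k=C\beta_k^{-d-2}h_k^{-d/2}.$$
There are at most $(2p_k+1)^{l_k}$ such vectors.

Suppose that two stationary points give the same vectors for all $k$ and the same ball in Step 1. Their distance is then at most $\beta/4+\beta/4+4\sum_k\beta_k<\beta$. The logarithm of the number of separated points is therefore at most
$$C_\beta+C_\beta|\log\sigma|\,h_0^{-d/2}\sum_{k\ge0}(k+1)^{2d+4}2^{-kd/2}\le C_\beta\sigma^{-d/2}|\log\sigma|.\qquad\square$$

## 4 The limit problem

We return to the data (3.5) and pass to the limit $\sigma\searrow0$.

**Theorem 3.** *In the setting of Theorem 1, let $\ell\in\Lambda$. There are local minimizers $v_\sigma$ of $(\mathcal{CP})_\sigma$ with $j_\sigma(v_\sigma)\to\ell$ which have strong $L^2$-accumulation points as $\sigma\searrow0$. Every such accumulation point $v^*$ has the following properties.*

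*(i) $j_0(v^*)=\ell$.*

*(ii) $j_0(v^*+h)\ge j_0(v^*)$ whenever $\|h\|_\infty\le\delta/2$. Moreover $v^*$ is Bouligand stationary:*
$$\liminf_{\tau\searrow0}\frac{j_0(v^*+\tau h)-j_0(v^*)}\tau\ge0\qquad\text{for all }h\in L^2(\Omega_T).$$

*(iii) $v^*$ is not a local minimizer of $(\mathcal{CP})$.*

*Proof.* Take $v_\sigma$ from Theorem 1(ii). Accumulation points exist by Theorem 2(i), and (i) follows from the convergence of the states.

By Lemma 3, $j_\sigma(v_\sigma+h)\ge j_\sigma(v_\sigma)$ for $\|h\|_\infty\le\delta/2$, and this inequality passes to the limit. It gives the stationarity condition for bounded $h$. The condition extends to $L^2$ by density, since $j_0$ is locally Lipschitz continuous.

For (iii), apply Lemma 4 to a small ball $B\subset\Omega$ outside the cube of Section 3.1 and let $\sigma\searrow0$. This gives
$$j_0(v^*\chi_{\Omega_T\setminus A})\le j_0(v^*)-\delta|A|.$$
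As the radius of $B$ tends to zero, these controls converge to $v^*$ in $L^2$. □

**Remark 2.** (a) By (iii), Theorem 3 of [9] does not extend from global to local minimizers.

(b) Consider any strengthening of the optimality system in [9, Theorem 6] that holds for all limits of penalized local minimizers. For our data it has uncountably many solutions that are not locally optimal, and their costs cover $\Lambda$. By (ii), Bouligand stationarity does not exclude them.

(c) Letting $\ell$ depend on $\sigma$ in Theorem 1(ii), we obtain bounded families of local minimizers whose costs do not converge.

### 4.1 The limit problem for short time horizons

Finally we show that for small $T$ the limit problem has no multiplicity at all.

**Theorem 4.** *There is $T_0=T_0(a,b)>0$ such that the following holds. If $T\le T_0$ and the data are given by (3.5) with $n_0$ sufficiently large, then $v=0$ is the only local minimizer of $(\mathcal{CP})$. It is the global minimizer.*

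*Proof.* A global minimizer exists by the direct method. Let $v$ be any local minimizer, with state $y=1-w$. We show that $v=0$.

In this proof $C$ depends only on $a,b$, while $C'$ may also depend on $T$ and $\Omega$, but not on $n_0$ or $v$. We take $T\le1$ small, and then $n_0$ so large that $\|w_0\|_\infty\le T/4$. Note that
$$\kappa:=b(1-y_T)=v^0(T)+bw^0(T)\to m\qquad\text{as }T\to0.$$

**Step 1: Pointwise bounds.** Take a closed $L^2$-ball around $v$ on which $v$ is optimal, and let $v_\sigma$ minimize $j_\sigma+\frac12\|\cdot-v\|_2^2$ on it. Along a subsequence with weak limit $v'$,
$$j_0(v')+\tfrac12\limsup\|v_\sigma-v\|_2^2\le j_0(v)\le j_0(v').$$
Hence $v_\sigma\to v$ strongly. For small $\sigma$ the constraint is inactive, so $\Phi_\sigma(v_\sigma)=2v_\sigma-v\to v$.

Put $v(T):=\kappa-bw(T)$, and pass to the limit in (2.3) applied to (2.1). For $s=T$ and for almost every $s<T$, we obtain for almost all $t<s$
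$$v_\pm(t)\le e^T\Big(P_{s-t}v_\pm(s)+a\int_t^sP_{\tau-t}(w_d-w)_\pm(\tau)\,d\tau\Big).\tag{4.1}$$
With $s=T$ this gives $v\le e^T(\kappa+aT)\le1+m/2<2$. Then (2.5) with $\bar w=e^t(T+t)$ gives $w\le6T$. Thus $v(T)\ge0$, and we use (4.1) again for $v_-$. For small $T$ we arrive at
$$0\le w\le6T\le\tfrac14,\qquad-1\le-CT^2\le v\le1+\frac m2.\tag{4.2}$$

**Step 2: The control on the contact set.** By (4.2) the obstacle $y=-1$ is inactive. Almost everywhere on $\{w=0\}$ we have $\partial_tw=\Delta w=0$, so the multiplier there is $1-v\ge0$. Multiplying $v$ by $1-\tau$ on this set, with $0<\tau<1$, keeps the multiplier nonnegative and leaves the state unchanged. Local optimality forces $v=0$ on $\{w=0\}$. Therefore
$$v=\partial_tw+\mathcal E(w),\qquad\mathcal E(w):=-\Delta w-w+\chi_{\{w>0\}}.\tag{4.3}$$
Conversely, let $\tilde w$ have the regularity and the initial and boundary values of a state, with $0\le\tilde w\le2$. Then $1-\tilde w$ is the state of the control $\partial_t\tilde w+\mathcal E(\tilde w)$, with multiplier $\chi_{\{\tilde w=0\}}$.

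**Step 3: Delaying the trajectory.** Let $s=0$, or let $s=T/2$ if $w(T/2)=0$. Put
$$G_s=\{w>0,\ t>s\},\qquad\Theta(s)=\|w(s)\|_{H^2}^2+|\{w(s)>0\}|+\|w_d\|_{L^2((s,T)\times\Omega)}.$$
We claim that
$$|G_s|\le C'\Theta(s).\tag{4.4}$$

For small $\tau>0$ let $\varrho=(T-s)/(T-s-\tau)$ and define
$$\tilde w(t)=\begin{cases}w(t)&t\le s,\\ w(s)&s\le t\le s+\tau,\\ w(T-\varrho(T-t))&t\ge s+\tau.\end{cases}$$
The controls from Step 2 converge to $v$ in $L^2$ as $\tau\searrow0$, and the terminal state is unchanged. The control cost on $(s,T)$ is
$$\frac\tau2\|\mathcal E(w(s))\|_2^2+\frac1{2\varrho}\int_s^T\|\varrho\,\partial_tw+\mathcal E(w)\|_2^2\,dt.$$
Furthermore $(\tilde w-w)/\tau\to-\frac{T-t}{T-s}\partial_tw$ in $L^2((s,T)\times\Omega)$. The derivative of the total cost at $\tau=0$ is nonnegative. With all integrals over $(s,T)\times\Omega$, this means
$$0\le(T-s)\|\mathcal E(w(s))\|_2^2+\int\big(|\partial_tw|^2-\mathcal E(w)^2\big)-2a\int(T-t)(w-w_d)\partial_tw.$$
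Integration by parts in time gives $-2\int(T-t)w\,\partial_tw\le T\|w(s)\|_2^2$. Also $\|\partial_tw\|_2\le C'$. Using (4.3), we find
$$-C'\Theta(s)\le\int\big(|\partial_tw|^2-\mathcal E(w)^2\big)=\int v(v-2+2w)+2\int v\Delta w.\tag{4.5}$$

Let $\mu=(2-m)/4$. For small $T$, (4.2) and Step 2 imply
$$v(v-2+2w)\le-\mu v+3v_-\le-\mu v+CT^2\chi_{\{w>0\}}.$$
Integrating (4.3) gives
$$\int v\ge\tfrac12|G_s|-\|w(s)\|_1.$$
Since $\Delta w=0$ almost everywhere on $\{w=0\}$, we also have
$$2\int v\Delta w=2\int(\partial_tw-\Delta w-w+1)\Delta w\le\|\nabla w(s)\|_2^2+\frac12\int w^2\le\|\nabla w(s)\|_2^2+CT^2|G_s|.$$
Inserting these estimates into (4.5) yields $(\mu/2-CT^2)|G_s|\le C'\Theta(s)$. This proves (4.4) for small $T$.

**Step 4: Conclusion.** By (3.6), $\Theta(0)\le C'/n_0$. Hence $\|v\|_1\le2|G_0|\le C'/n_0$. Choose $s\in(3T/4,T)$ for which (4.1) holds and $\|v(s)\|_1\le C'/n_0$. By (2.2), (3.6) and (4.1), we have $v\le1/4$ on $(0,T/2)\times\Omega$ for large $n_0$.

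Now apply (2.5) with $\bar w=(T/4-t/2)_+$, to $w$ on $[0,T/2]$ and to $w_d$ on $[0,T]$. It shows that $w(T/2)=0$ and that $w_d=0$ for $t\ge T/2$. Thus $\Theta(T/2)=0$, and (4.4) gives $w=0$ and $v=0$ for $t>T/2$.

Finally, (4.1) with $s\in(T/2,T)$ and the comparison principle (2.5) give
$$\|v\|_\infty\le aTe^T\|w-w_d\|_\infty\le aT^2e^{2T}\|v\|_\infty.$$
For small $T$ this implies $v=0$. □

**Remark 3.** Theorems 1 and 3 concern specially constructed data, and the initial state is only of class $C^{1,1}$. We do not know whether they hold for a fixed smooth initial state. Theorem 2 counts separated stationary points and does not assert that the set of all stationary points is finite. We have not determined the correct power of $|\log\sigma|$ between Theorems 1 and 2.
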